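\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Bayesian phase-field inversion beyond the MAP estimator:\\ large deviations and a sharp noise threshold}
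\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase-field priors offer a Bayesian counterpart to perimeter regularization for the recovery of binary functions. Dunbar, Dunlop, Elliott, Hoang and Stuart showed that the maximum a posteriori (MAP) objective for such a prior, with interface width $\ep$ and noise level $\ep^c$, $\Gamma$-converges to a perimeter regularized least squares functional. They conjectured that for $c>0$ the posterior itself concentrates near minimizers of this functional. We prove that, in dimension $d\ge2$, it does so if and only if $c>(d-1)/2$. More precisely, for a general noise level $\sigma$: (i) if $\ep^{d-1}/\sigma^2\to\infty$, however slowly, the posterior satisfies a full large deviation principle in $L^2$ whose rate function is the $\Gamma$-limit minus its minimum; (ii) if $\ep^{d-1}/\sigma^2$ stays bounded, posterior samples remain at a positive $L^1$ distance from all binary functions. Both results allow nonlinear forward maps and priors of any Sobolev order $k>d/2$.
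\end{abstract}

\section{Introduction}

\subsection{Problem Statement}
Let $D=\bbR^d/\bbZ^d$, $d\ge 2$, be the unit cube with opposite faces identified, and let $BV_{\rm binary}(D)$ consist of the functions of bounded variation on $D$ with values in $\{\pm1\}$. An unknown $u$ in this class is observed through
\begin{equation}\label{eq:data}
y=\mathcal G(u)+\sigma\zeta,\qquad \zeta\sim\sN(0,\Sigma),
\end{equation}
where $\sigma>0$ and $\Sigma\in\bbR^{J\times J}$ is positive definite. The classical reconstruction minimizes, for some weight $P>0$,
\begin{equation}\label{eq:classical}
\frac12\bigl|\Sigma^{-1/2}(y-\mathcal G(u))\bigr|^2+\frac P2\int_D|\nabla u|,\qquad u\in BV_{\rm binary}(D).
\end{equation}
The total variation is taken on the torus, so jumps across identified faces are counted.

Dunbar et al.\ \cite{DDEHS} constructed a Bayesian model related to \eqref{eq:classical}. Their prior is a Gaussian measure with a fourth order precision operator, reweighted by a double well potential so as to favour transition layers of width $\ep$. Their main theorem concerns $d=2,3$, linear $\mathcal G$ and $\sigma=\ep^c$. It states that the rescaled functional defining the MAP estimator $\Gamma$-converges in $L^1$ to \eqref{eq:classical}.

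That theorem locates the mode of the posterior, but gives no information on samples, on the mean, or on the probability of competing reconstructions. In the discussion following it \cite[Section 3]{DDEHS}, the authors conjecture that for $c>0$ the whole posterior concentrates near a minimizer of \eqref{eq:classical}. Our purpose is to determine exactly when \eqref{eq:classical} describes the posterior, and to compute posterior probabilities to exponential order when it does.

\subsection{Background}
The approximation of perimeter by phase-field energies goes back to Modica and Mortola \cite{MM}. Energies with second derivatives were treated in \cite{FM,HPS,CDFL}, and the theorem of \cite{DDEHS} builds on \cite{HPS}. More recent work covers derivatives of every integer order \cite{BDS,BDT} and of fractional order \cite{BP}. All these results are deterministic. In infinite dimensions the MAP estimator \cite{DLSV} need not be representative of the posterior. For discretized total variation priors, for instance, the mode and the mean have different continuum limits \cite{LS}.

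Gibbs measures for phase-field energies have been studied in joint sharp interface and low temperature limits in one dimension \cite{We,OWW,BBD}. Erbar \cite{Er} proved concentration for a discretized model in a slowly growing cylinder of fixed cross section. For the Euclidean $\phi^4$ field, contour bounds were obtained in \cite{GJS} in two dimensions. In three dimensions, Chandra, Gunaratnam and Weber \cite{CGW} used reflection positivity to prove a large deviation upper bound of surface order, with an unspecified constant.

The closest precedents for our main theorem concern Ising spins with Kac potentials. There, large deviation principles whose rate is the van der Waals surface tension times the perimeter were established in \cite{ABCP,BBBP,BBP}. We follow the general plan of that literature, which is reviewed in \cite{BIV}: coarse-grain, use the Peierls spin flip, and treat small and large contours separately. The present field, however, is unbounded and defined in the continuum, its samples have infinite energy, and its precision operator has order at least four. Our proof uses neither correlation inequalities nor reflection positivity.

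Three further ideas are borrowed. Conditioning on block averages to gain convexity is the basis of the two-scale method \cite{GOVW}. Comparing convex Gibbs measures through coupled Langevin equations is used in \cite{FS}. Conjugating by exponential weights is the device of Combes and Thomas \cite{CT}.

\subsection{Our Contribution}
\begin{enumerate}
\item We strengthen the $\Gamma$-limit theorem of \cite{DDEHS} to a large deviation principle for the posterior in the strong $L^2$ topology, with the same limit functional. It holds whenever $\sigma^2=o(\ep^{d-1})$.
\item We show that this condition cannot be weakened, and find the order of magnitude of posterior samples when it fails. The conjecture of \cite{DDEHS} is therefore true for $c>(d-1)/2$. For $0<c\le(d-1)/2$ it is false in the $L^1$ topology of the $\Gamma$-limit.
\item We deduce that, when $\sigma^2=o(\ep^{d-1})$, the posterior mean converges to the minimizer of \eqref{eq:classical} if this is unique.
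\item We prove all of this for every $d\ge2$, every order $k>d/2$, and nonlinear forward maps.
\end{enumerate}

\subsection{Some Notation}
Fix an integer $k>d/2$ and constants $r,a,q_0,q_k>0$ and $q_1,\dots,q_{k-1}\ge0$. Put
\[
A=\sum_{j=1}^kq_j(-\Delta)^j .
\]
We write $|\nabla^ju|$ for the Euclidean norm of the full tensor of $j$th derivatives. On a torus, $\int|\nabla^ju|^2=\langle u,(-\Delta)^ju\rangle$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the torus on which the functions are defined. We set $\sgn 0=1$. Constants $C$ may change from line to line and never depend on $\ep$ or $\sigma$. All statements are for sufficiently small $\ep$.

Probability measures $\nu_\ep$ on $L^2(D)$ satisfy a \emph{large deviation principle} (LDP) with speed $\sigma^{-2}$ and good rate function $\mathcal I$ if $\mathcal I$ has compact sublevel sets and
\[
\limsup_{\ep\to0}\sigma^2\log\nu_\ep(\mathcal F)\le-\inf_{\mathcal F}\mathcal I,\qquad
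\liminf_{\ep\to0}\sigma^2\log\nu_\ep(\mathcal O)\ge-\inf_{\mathcal O}\mathcal I
\]
for all closed $\mathcal F$ and open $\mathcal O$.

We use the following standard identity without further comment. If $B_0>0$ has trace class inverse, $B_1$ is bounded and symmetric, and $B_0+B_1$ is bounded below by a positive constant, then $\sN(0,(B_0+B_1)^{-1})$ is proportional to $e^{-\langle u,B_1u\rangle/2}\sN(0,B_0^{-1})$.

\subsection{Outline Of The Paper}
Section \ref{sec:model} describes the Bayesian model and Section \ref{sec:results} states the results. In Section \ref{sec:coarse} the prior is reduced to a lattice model whose entropy is small and almost local. Section \ref{sec:contours} proves a contour estimate with the sharp constant. The main results are deduced from these estimates in Appendix \ref{sec:proofs}.

\section{The Bayesian Phase-Field Approach}\label{sec:model}

\subsection{Prior And Likelihood}
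Let $\sigma=\sigma_\ep>0$ depend on $\ep$ in an arbitrary way. On $L^2(D)$ define
\[
\mathcal C_\ep=\sigma^2\Bigl(q_0\ep^a+\sum_{j=1}^kq_j\ep^{2j-1}(-\Delta)^j\Bigr)^{-1}.
\]
Since $2k>d$, draws from $\sN(0,\mathcal C_\ep)$ are continuous. The prior is
\[
\nu_\ep(\mathrm du)\propto\exp\Bigl(-\frac{r}{4\ep\sigma^2}\int_D(1-u^2)^2\dd x\Bigr)\sN(0,\mathcal C_\ep)(\mathrm du).
\]
The prior of \cite{DDEHS}, under the scalings of the theorem proved there, is the case
\begin{equation}\label{eq:source}
d\in\{2,3\},\qquad k=2,\qquad (q_0,q_1,q_2)=(\delta\tau^2,\delta q,\delta),\qquad\sigma=\ep^c .
\end{equation}

We assume that $\mathcal G:L^2(D)\to\bbR^J$ is continuous and that $|\mathcal G(u)|\le C(1+\|u\|^2)$. This includes every bounded linear map on $L^1(D)$. Because the data in \eqref{eq:data} depend on $\sigma$, we allow any data $y_\ep$ that converge to some $y$. Write
\[
\Phi_\ep(u)=\tfrac12\bigl|\Sigma^{-1/2}(y_\ep-\mathcal G(u))\bigr|^2,\qquad
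\Phi(u)=\tfrac12\bigl|\Sigma^{-1/2}(y-\mathcal G(u))\bigr|^2 .
\]

\subsection{Posterior}
The posterior is the probability measure $\nu^y_\ep$ given by
\[
\frac{\mathrm d\nu^y_\ep}{\mathrm d\nu_\ep}=\frac1{Z_\ep}\exp\bigl(-\sigma^{-2}\Phi_\ep(u)\bigr),\qquad Z_\ep\in(0,1].
\]
Its behaviour is governed by the number
\[
\beta_\ep=\frac{\ep^{d-1}}{\sigma^2}.
\]
Up to a constant, this is the cost in the exponent of a piece of interface of diameter $\ep$.

\section{Large Deviations, Concentration And Perimeter Regularization}\label{sec:results}

\begin{definition}\label{def:rate}
A \emph{profile} is a smooth $U:\bbR\to\bbR$ with $U(t)=\sgn t$ for large $|t|$. Set
\[
\mathsf e(U)=\int_\bbR\Bigl(\sum_{j=1}^k\frac{q_j}2|U^{(j)}|^2+\frac r4(1-U^2)^2\Bigr)\dd t,\qquad P=\inf_{U\text{ profile}}\mathsf e(U).
\]
Let $\cR(u)=\frac P2\int_D|\nabla u|$ on $BV_{\rm binary}(D)$, and $\cR=\infty$ elsewhere in $L^2(D)$. Let $I=\cR+\Phi$, and let $\mathcal M$ be the set of minimizers of $I$.
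\end{definition}

We check in Lemma \ref{lem:gamma} that $P>0$, so that $\cR$ and $I$ have compact sublevel sets and $\mathcal M\ne\emptyset$. The same lemma shows that in the case \eqref{eq:source} $P$ is the constant $P^\delta$ of \cite{DDEHS}. Thus $I$ is the $\Gamma$-limit $I_0^\delta$ found there.

\begin{theorem}\label{thm:ldp}
Suppose that $\beta_\ep\to\infty$. Then, in $L^2(D)$ and with speed $\sigma^{-2}$,
\begin{enumerate}
\item[(i)] the priors $\nu_\ep$ satisfy the LDP with good rate function $\cR$;
\item[(ii)] the posteriors $\nu^y_\ep$ satisfy the LDP with good rate function $I-\min I$, and $\sigma^2\log Z_\ep\to-\min I$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
For every $B\ge1$ there is $C_B$ with the following property. If $\ep$ is small and $\beta_\ep\le B$, then with $\varrho_\ep=\beta_\ep^{-k/(4k-d)}$ we have, for every $g\in L^1(D)$,
\[
\nu^y_\ep\Bigl(\bigl\||u|-|g|\bigr\|_{L^1}\le \varrho_\ep/C_B\Bigr)\le e^{-\ep^{-d}},\qquad
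\nu^y_\ep\bigl(\|u\|_{L^2}\ge C_B\varrho_\ep\bigr)\le e^{-\ep^{-d}}.
\]
\end{theorem}

\begin{corollary}\label{cor:iff}
The following are equivalent as $\ep\to0$:
\begin{enumerate}
\item[(a)] $\beta_\ep\to\infty$;
\item[(b)] $\int\dist_{L^2}(u,\mathcal M)^p\,\nu^y_\ep(\mathrm du)\to0$ for every $p\in[1,\infty)$;
\item[(c)] the $L^1$ distance from $u$ to the set of all $\{\pm1\}$-valued functions tends to zero in $\nu^y_\ep$-probability.
\end{enumerate}
If they hold and $\mathcal M=\{u^*\}$, the posterior mean converges to $u^*$ in $L^2(D)$. For $\sigma=\ep^c$ they hold exactly when $c>(d-1)/2$.
\end{corollary}

The three results are proved in Appendix \ref{sec:proofs}.

\begin{remark}
The $\Gamma$-limit does not depend on $c$, so it cannot detect the threshold. The experiments of \cite{DDEHS} have $d=k=2$ and either $c=3/2$ or $c=0$. The first scaling falls under Theorem \ref{thm:ldp}. For the second, Theorem \ref{thm:sharp} with $g=0$ shows that posterior samples have $L^1$ and $L^2$ norms of exact order $\ep^{-1/3}$.
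\end{remark}

\begin{remark}
The domain contains $\ep^{-d}$ cells of side $\ep$, and each contributes to the entropy. A direct application of Laplace's method must therefore be expected to lose at least a factor $\exp(C\ep^{-d})$. For $c\le d/2$ this is no smaller than the effect $\exp(\sigma^{-2}I)$ to be measured. To reach the threshold we cancel the bulk entropy using the symmetry $u\mapsto-u$, and make errors only near interfaces.
\end{remark}

\section{Coarse-Graining The Prior}\label{sec:coarse}

\subsection{Rescaling}
Let $L=1/\ep$ and $\bbT=\bbR^d/L\bbZ^d$. For a function $u$ on $\bbT$ write $\hat u(x)=u(Lx)$, so that $\|\hat u\|^2=L^{-d}\|u\|^2$. Put
\[
b=(1-q_0\ep^{1+a}/r)^{1/2},\qquad \beta=b^2\beta_\ep,\qquad r'=b^2r,\qquad W(t)=\tfrac{r'}4(1-t^2)^2 .
\]
Then $b\to1$ and $\beta L^{d-1}=b^2\sigma^{-2}$. The functions $\frac r4(1-b^2t^2)^2+\frac{q_0}2\ep^{1+a}b^2t^2$ and $b^2W(t)$ differ by a constant. Hence $\nu_\ep$ is the law of $b\hat u$ when $u$ has law
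\begin{equation}\label{eq:mu}
\mu\propto\exp\Bigl(-\beta\int_\bbT\bigl(W(u)-\tfrac12\lambda^{-2k}u^2\bigr)\Bigr)\gamma_\lambda,\qquad
\gamma_\lambda=\sN\bigl(0,\beta^{-1}(A+\lambda^{-2k})^{-1}\bigr).
\end{equation}
The measure $\mu$ does not depend on $\lambda\in(0,1]$. Under $\gamma_\lambda$ the variance of $u(x)$ is at most
\begin{equation}\label{eq:var}
\beta^{-1}L^{-d}\sum_{p\in(2\pi/L)\bbZ^d}\bigl(q_k|p|^{2k}+\lambda^{-2k}\bigr)^{-1}\le C\beta^{-1}\lambda^{2k-d}.
\end{equation}
The energy associated with $\mu$ is
\[
H(u)=\int_\bbT\Bigl(\sum_{j=1}^k\frac{q_j}2|\nabla^ju|^2+W(u)\Bigr).
\]
In the rest of this section and in Section \ref{sec:contours} we assume $\beta\to\infty$, and in particular $\beta\ge1$. We call a family of events \emph{negligible} if $(\beta L^{d-1})^{-1}$ times the logarithm of their probability tends to $-\infty$.

\subsection{Block Variables}
Set $M=r+q_k$, $h_0=\min\{1,(q_k/(2M))^{1/2}\}$, $N=\lceil L/h_0\rceil$ and $h=L/N\in[h_0/2,h_0]$. Divide $\bbT$ into closed cubes $Q_z$ of side $h$, indexed by $z\in\Lambda=(\bbZ/N\bbZ)^d$. On $\Lambda$ we use the sup distance $|z-w|$, and call sites at distance one \emph{adjacent}. For $S\subset\Lambda$ let $[S]=\bigcup_{z\in S}Q_z$. We identify $m\in\bbR^\Lambda$ with a step function, and let $\Pi$ be the orthogonal projection onto step functions.

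By the Poincar\'e inequality, $\|v-\Pi v\|^2\le h^2\|\nabla v\|^2\le h^2(\|v\|^2+\|\nabla^kv\|^2)$. Therefore the operator $\cA=A+M\Pi-r'$ satisfies
\begin{equation}\label{eq:coercive}
\langle v,\cA v\rangle\ge\frac{q_k}2\bigl(\|v\|^2+\|\nabla^kv\|^2\bigr).
\end{equation}
Define
\[
E(v,m)=H(v)+\frac M2\|\Pi v-m\|^2
=\frac12\langle v,\cA v\rangle+\frac{r'}4\int_\bbT(v^4+1)-M\langle m,v\rangle+\frac M2\|m\|^2 .
\]
This is uniformly convex in $v\in H^k(\bbT)$. Let $u_m$ be its minimizer and $F_0(m)=E(u_m,m)\ge0$. Then $u_m$ is continuous, $u_0=0$, and
\begin{equation}\label{eq:convex}
\cA u_m+r'u_m^3=Mm,\qquad E(v,m)\ge F_0(m)+\frac{q_k}4\|v-u_m\|^2 .
\end{equation}
We split $E(v,m)$ into the nonnegative cell energies
\[
e_z(v,m)=\int_{Q_z}\Bigl(\sum_{j=1}^k\frac{q_j}2|\nabla^jv|^2+W(v)+\frac M2(\Pi v-m)^2\Bigr).
\]

\begin{lemma}\label{lem:cell}
There are $\kappa,C>0$ such that, for all $v$, $m$ and $z$:
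\begin{enumerate}
\item[(i)] $m_z^2+\int_{Q_z}v^2\le C(1+e_z(v,m))$;
\item[(ii)] if $e_z(v,m)\le\kappa$, there is $s_z\in\{\pm1\}$ with $|v-s_z|\le\frac12$ on $Q_z$;
\item[(iii)] if $s\in\{\pm1\}$ and $|v-s|\le\frac12$ on $Q_z$, then
\[
C^{-1}e_z(v,m)\le\|v-s\|_{H^k(Q_z)}^2+(m_z-s)^2\le Ce_z(v,m).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $t^2\le C(1+W(t))$. On a cube, the $H^k$ norm is equivalent to $\|v\|_{L^2}+\|\nabla^kv\|_{L^2}$. Since $W(t)$ is comparable with $(t-s)^2$ for $|t-s|\le\frac12$, this gives (iii). For (ii), rescale to the unit cube and take a sequence whose cell energies tend to zero. It is bounded in $H^k$, so a subsequence converges uniformly because $2k>d$. The limit is continuous with modulus one, and is therefore $1$ or $-1$.
\end{proof}

Call a cell \emph{good} if its energy is at most $\kappa$, and \emph{bad} otherwise. Adjacent good cells have the same sign, since they intersect. The lemma and its proof apply equally to intervals in one dimension.

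\subsection{Conditional Measures}
Draw $u$ from $\mu$, and then draw $m\in\bbR^\Lambda$ with density proportional to $\exp(-\frac{\beta M}2\|m-\Pi u\|^2)$. Denote the joint law by $\bbP$. It is invariant under lattice translations and under $(u,m)\mapsto(-u,-m)$. The conditional law of $u$ given $m$ is
\begin{equation}\label{eq:cond}
\mu_m(\mathrm du)=\frac1{\mathcal Z(m)}\exp\Bigl(-\frac{\beta r'}4\int u^4+\beta M\langle m,u\rangle\Bigr)\sN(0,(\beta\cA)^{-1})(\mathrm du).
\end{equation}
Let $\bar u_m$ be its mean. For a small constant $\theta>0$, fixed in the next proof, put
\[
\|v\|_z^2=\sum_{w\in\Lambda}e^{-\theta|w-z|}\int_{Q_w}v^2 .
\]

\begin{lemma}\label{lem:cond}
For all $m,m'\in\bbR^\Lambda$, $z\in\Lambda$ and $t>0$,
\begin{gather}
\|u_m-u_{m'}\|_z+\|\bar u_m-\bar u_{m'}\|_z\le C\|m-m'\|_z,\label{eq:lip}\\
\int\|u-u_m\|_z^2\,\mu_m(\mathrm du)\le C\beta^{-1}(1+\|m\|_z^2),\label{eq:fluct}\\
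\mu_m\Bigl(\|u-u_m\|\ge C\beta^{-1/2}(L^d+\|m\|^2)^{1/2}+t\Bigr)\le e^{-\beta q_kt^2/4}.\label{eq:conc}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Weights.} Mollify, at scale $h/2$, the step function equal to $|w-z|$ on $Q_w$. Call the result $\psi$ and put $\omega=e^{-\theta\psi/2}$. The derivatives of $\psi$ of orders $1,\dots,k$ are bounded by $C$, and $\|\omega v\|$ is comparable with $\|v\|_z$. For $\theta\le1$ and $j\le k$, Leibniz' rule gives
\[
\|\omega^{\pm1}\nabla^j(\omega^{\mp1}v)-\nabla^jv\|\le C\theta\|v\|_{H^k}.
\]
Also $\|\omega\Pi\omega^{-1}-\Pi\|\le C\theta$, since $\psi$ has bounded oscillation on each cell. Thus $\langle\cA v,\omega^2v\rangle$ differs from $\langle\cA\omega v,\omega v\rangle$ by at most $C\theta\|\omega v\|_{H^k}^2$. By \eqref{eq:coercive} we can fix $\theta$ so that
\begin{equation}\label{eq:weighted}
\langle\cA v,\omega^2v\rangle\ge\frac{q_k}4\|\omega v\|^2 .
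\end{equation}
Subtract the equations for $u_m$ and $u_{m'}$ and test with $\omega^2(u_m-u_{m'})$. The cubic term is monotone, so we obtain the first bound in \eqref{eq:lip}. In particular $\|u_m\|_z\le C\|m\|_z$.

\emph{Dynamics.} Take $n\ge\|u_m\|_\infty+\|u_{m'}\|_\infty$. Let $f$ be the $C^1$ function which equals $r't^3$ on $[-n,n]$ and is affine on either side. Then $0\le f'(t)\le3rt^2$. In \eqref{eq:cond} replace $r'u^4/4$ by $\int_0^uf$. It suffices to prove the remaining bounds for the modified measures, uniformly in $n$, since dominated convergence then allows $n\to\infty$.

Consider the equation
\begin{equation}\label{eq:langevin}
\mathrm du=-(\cA u+f(u)-Mm)\dd t+\sqrt{2/\beta}\dd\mathsf B,\qquad u(0)=u_m,
\end{equation}
where $\mathsf B$ is a cylindrical Wiener process on $L^2(\bbT)$. We use two standard facts: the modified measure is invariant for \eqref{eq:langevin}, and under it any $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-\beta q_kt^2/4}$. In finite dimensions these are the invariance of a Gibbs measure under Langevin dynamics and the concentration inequality for a potential with Hessian at least $\beta q_k/2$ \cite[Chapters 2 and 5]{Le}. They extend to our setting by Galerkin approximation in the eigenbasis of $\cA$, because $f$ is Lipschitz and $\cA^{-1}$ is trace class; see also \cite[Section 8.6]{DPZ}. Two solutions driven by the same noise approach each other exponentially fast, by \eqref{eq:coercive}. So the law of $u(t)$ converges to the modified measure in the quadratic Wasserstein distance.

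Solve \eqref{eq:langevin} for $m$ and for $m'$ with the same noise. By \eqref{eq:weighted} and monotonicity, the difference $v$ of the solutions satisfies
\[
\frac{\mathrm d}{\mathrm dt}\|\omega v\|^2\le-\frac{q_k}4\|\omega v\|^2+C\|\omega(m-m')\|^2 .
\]
Letting $t\to\infty$ gives the second bound in \eqref{eq:lip}.

Next let $\mathrm dX=-(A+1)X\dd t+\sqrt{2/\beta}\dd\mathsf B$ with $X(0)=0$. By \eqref{eq:var}, $X(t,x)$ is a centred Gaussian with variance at most $C/\beta$. The function $v=u-u_m-X$ vanishes at time zero and is a strong solution of
\[
\partial_tv=-\cA v-\bigl(f(u_m+X+v)-f(u_m)\bigr)-(M\Pi-r'-1)X .
\]
The product $v\,(f(u_m+X+v)-f(u_m))$ can be negative only where $v$ and $X+v$ have opposite signs. There both have modulus at most $|X|$. Hence the product is everywhere at least $-CX^2(u_m^2+X^2)$, and
\[
\frac{\mathrm d}{\mathrm dt}\|\omega v\|^2\le-\frac{q_k}4\|\omega v\|^2+C\int\omega^2X^2(1+u_m^2+X^2).
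\]
The last term has expectation at most $C\beta^{-1}(1+\|m\|_z^2)$. Gronwall's inequality and the limit $t\to\infty$ give \eqref{eq:fluct}. Summing over $z$ bounds the mean of $\|u-u_m\|^2$ by $C\beta^{-1}(L^d+\|m\|^2)$, and the concentration inequality gives \eqref{eq:conc}.
\end{proof}

\subsection{The Entropic Remainder}
The marginal density of $m$ is proportional to $e^{-\beta F(m)}$, where
\[
F(m)=\tfrac M2\|m\|^2-\beta^{-1}\log\mathcal Z(m)+\text{const}.
\]
Write $F=F_0+R$, and choose the constant so that $R(0)=0$. Both $F$ and $F_0$ are even and $C^1$, with $\partial_zF=M\int_{Q_z}(m-\bar u_m)$ and $\partial_zF_0=M\int_{Q_z}(m-u_m)$. Lemma \ref{lem:cond} therefore gives
\begin{equation}\label{eq:dR}
|\partial_zR(m)|\le C\beta^{-1/2}(1+\|m\|_z),\qquad|\partial_zR(m)-\partial_zR(m')|\le C\|m-m'\|_z .
\end{equation}
The next lemma is the cancellation of bulk entropy. Reversing the sign of $m$ on a region changes $R$ only by a small boundary term.

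\begin{lemma}\label{lem:flip}
Let $\emptyset\ne S\subset\Lambda$, and let $\alpha:\Lambda\setminus S\to\{\pm1\}$ take equal values at adjacent sites. If $m'=\alpha m$ on $\Lambda\setminus S$, then
\[
|R(m)-R(m')|\le C\beta^{-1/4}\sum_{z\in\Lambda}e^{-\theta\dist(z,S)/8}\bigl(1+m_z^2+(m'_z)^2\bigr).
\]
\end{lemma}

\begin{proof}
We have $R=\sum_zR_z$, where $R_z(m)=m_z\int_0^1\partial_zR(tm)\dd t$ is even in $m$. Put
\[
n_z=1+\sum_we^{-\theta|w-z|/2}\bigl(m_w^2+(m'_w)^2\bigr).
\]
The first bound in \eqref{eq:dR} gives $|R_z(m)-R_z(m')|\le C\beta^{-1/2}n_z$ for all $z$.

If $z\notin S$, then $\alpha_zm'=m$ on the connected set $\{w:|w-z|<\dist(z,S)\}$. Evenness and the second bound in \eqref{eq:dR} give
\[
|R_z(m)-R_z(m')|=|R_z(m)-R_z(\alpha_zm')|\le C|m_z|\,\|m-\alpha_zm'\|_z\le Ce^{-\theta\dist(z,S)/4}n_z .
\]
Taking the geometric mean, $|R_z(m)-R_z(m')|\le C\beta^{-1/4}e^{-\theta\dist(z,S)/8}n_z$ for every $z$. Now sum over $z$, using $\dist(z,S)\ge\dist(w,S)-|w-z|$.
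\end{proof}

\begin{lemma}\label{lem:bulk}
For each $\rho>0$, the events $\{F_0(m)>\rho L^d\}$, $\{\|\hat u-\hat u_m\|>\rho\}$ and $\{\|b\hat u-\hat u_m\|>\rho\}$ are negligible.
\end{lemma}

\begin{proof}
By \eqref{eq:dR} and Lemma \ref{lem:cell}(i), we have $\sum_zm_z^2\le C(L^d+F_0)$ and $|R|\le C\beta^{-1/2}(L^d+F_0)$. So for large $\beta$
\[
\int e^{-\beta F+\beta F_0/2}\dd m\le e^{C\sqrt\beta L^d}\int e^{-\sum_z m_z^2}\dd m\le e^{C\sqrt\beta L^d}.
\]
On $[1,1+\beta^{-1/2}]^\Lambda$ we have $F_0(m)\le E(1,m)\le CL^d/\beta$. Hence $\int e^{-\beta F}\dd m\ge\beta^{-N^d/2}e^{-C\sqrt\beta L^d}$. It follows that $\bbE e^{\beta F_0/2}\le e^{C\sqrt\beta L^d}$, which proves the first claim. On $\{F_0\le L^d\}$ we have $\|m\|^2+\|u_m\|^2\le CL^d$. The other two claims then follow from \eqref{eq:conc} and $b\to1$.
\end{proof}

\section{Contour Estimates}\label{sec:contours}

\subsection{Contours}
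From now on $e_z=e_z(u_m,m)$ and $e(S)=\sum_{z\in S}e_z$. Fix a small $\eta>0$ and an integer $\ell$ with $(1+\eta)^{\ell-1}>(2\ell+1)^d$. Constants that depend on $\eta$ carry it as a subscript. Let
\[
\mathcal B(m)=\bigcup_{z\text{ bad}}\{w\in\Lambda:|w-z|\le\ell+e_z^{1/d}\}.
\]
The connected components of $\mathcal B(m)$ are the \emph{contours} of $m$. For distinct contours $\Gamma,\Gamma'$, the closed sets $[\Gamma]$ and $[\Gamma']$ are disjoint.

Let $S$ be a nonempty union of contours. Let $S_0$ be the set of its bad sites, and $S_j=\{z:\dist(z,S_0)\le j\}$. Then $S_\ell\subset S$. The sites of $S_\ell\setminus S_0$ are good, so $e(S_\ell)\le(2\ell+1)^de(S_0)$. By the choice of $\ell$, there is a least $j\in\{1,\dots,\ell-1\}$ with $e(S_{j+1})\le(1+\eta)e(S_j)$. For this $j$ define
\[
S^*=S_j,\qquad\partial S^*=S_{j+1}\setminus S_j,\qquad\cE(S)=e(S^*),
\]
and set $\cE(\emptyset)=0$. The sites of $\partial S^*$ are good, and
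\begin{equation}\label{eq:contour}
e(\partial S^*)\le\eta\,\cE(S),\qquad c_\eta\bigl(|S|+e(S)\bigr)\le\cE(S),\qquad e_z\le\kappa+\dist(z,S)^d\quad(z\notin S),
\end{equation}
for some $c_\eta>0$. The second bound holds because the ball around a bad site $z$ has at most $C_\eta e_z$ sites, and $e(S)\le e(S_0)+\kappa|S|$. The third holds because the ball around a bad site outside $S$ does not meet $S$.

By mollifying the indicator of the $h/2$-neighbourhood of $[S^*]$ we obtain a smooth $\chi:\bbT\to[0,1]$. It equals one near $[S^*]$, is supported in the interior of $[S^*\cup\partial S^*]$, and has $C^k$ norm at most $C$.

\subsection{Removable Sets}
Not every union of contours can be erased by changing signs on its complement. A single interface that winds around the torus is an example. Let $U_S$ be the interior of $[S]$ and $V_S=\bbT\setminus[S_0]$. These open sets cover $\bbT$, and $u_m$ does not vanish on their intersection. We say that $S$ is \emph{removable} if there are locally constant functions $\tau:U_S\to\{\pm1\}$ and $\alpha:V_S\to\{\pm1\}$ with
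\begin{equation}\label{eq:signs}
\tau=\alpha\sgn u_m\quad\text{on }U_S\cap V_S .
\end{equation}
A contour $\Gamma$ is \emph{small} if $|\Gamma|\le\log N$, and \emph{large} otherwise. For a small contour, $[\Gamma]$ lies in a closed cube $K_\Gamma$ made of $|\Gamma|^d$ cells. Let $S_{\rm L}$ be the union of all the large contours.

\begin{lemma}\label{lem:top}
Every union of small contours is removable. So is $S_{\rm L}$, and for $S_{\rm L}$ one can take $\alpha=\sgn u_m$ outside $[S_{\rm L}]\cup\bigcup_{\Gamma\text{ small}}K_\Gamma$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be small, and regard a neighbourhood of $K_\Gamma$ as a subset of $\bbR^d$. Glue $U_\Gamma\times\{\pm1\}$ to $(\bbR^d\setminus[\Gamma_0])\times\{\pm1\}$, using multiplication by $\sgn u_m$ over the intersection. The result is a double cover of $\bbR^d$, and so it has a continuous section. This section is a pair $(\tau,\alpha)$ satisfying \eqref{eq:signs}. Since $d\ge2$, the set $\bbR^d\setminus K_\Gamma$ is connected, and we can arrange that $\alpha=1$ there. The pair then transfers to $\bbT$.

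Suppose $S$ and $S'$ are disjoint and removable, with pairs $(\tau,\alpha)$ and $(\tau',\alpha')$. Then $S\cup S'$ is removable: use $\alpha\alpha'$ on $V_{S\cup S'}$, together with $\tau\alpha'$ on $U_S$ and $\tau'\alpha$ on $U_{S'}$. This proves the first claim.

Now let $S$ be the union of all small contours, with the pair $(\tau,\alpha)$ just constructed. Thus $\alpha=1$ outside the cubes $K_\Gamma$. The set $V_{S_{\rm L}}$ is the union of $U_S$ and of the complement of all bad cells. Define $\alpha'=\tau$ on the former and $\alpha'=\alpha\sgn u_m$ on the latter. The two definitions agree on the overlap, by \eqref{eq:signs}. Together with $\tau'=\alpha$ on $U_{S_{\rm L}}$, this is the required pair for $S_{\rm L}$.
\end{proof}

\subsection{A Peierls Bound With The Sharp Constant}
For a deterministic nonempty $S\subset\Lambda$, let $\Omega_S$ be the event that $S$ is a removable union of contours of $m$.

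\begin{proposition}\label{prop:peierls}
There is $C_0$, independent of $\eta$, such that for $\beta\ge\beta_0(\eta)$ and all nonempty $S$,
\[
\bbE\bigl[\mathbf 1_{\Omega_S}\exp\bigl((1-C_0\eta)\beta\,\cE(S)\bigr)\bigr]\le1 .
\]
\end{proposition}

\begin{proof}
Let $m\in\Omega_S$ and choose $(\tau,\alpha)$ as in \eqref{eq:signs}. Write $\tau_z$ and $\alpha_z$ for their values in the interior of $Q_z$. For $\xi\in[0,\beta^{-1/2}]^{S^*}$ define
\[
u'=\chi\tau+(1-\chi)\alpha u_m\in H^k(\bbT),\qquad
m'_z=\begin{cases}\tau_z+\xi_z,&z\in S^*,\\ \alpha_zm_z,&z\notin S^*.\end{cases}
\]
We compare cell energies. For $z\in S^*$ we have $e_z(u',m')\le C/\beta$. For $z\notin S^*\cup\partial S^*$ we have $e_z(u',m')=e_z$, by evenness. For $z\in\partial S^*$ we have $\tau_z=\alpha_zs_z$, and so
\[
u'-\tau_z=(1-\chi)\alpha_z(u_m-s_z),\qquad m'_z-\tau_z=\alpha_z(m_z-s_z).
\]
Lemma \ref{lem:cell} then gives $e_z(u',m')\le Ce_z$. Summing and using \eqref{eq:contour},
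\[
F_0(m')\le E(u',m')\le F_0(m)-(1-C\eta)\cE(S)+C|S|/\beta .
\]

The closed cells outside $S^*$ lie in $V_S$, so $\alpha_z=\alpha_w$ for adjacent $z,w\notin S^*$. Apply Lemma \ref{lem:flip} with the set $S^*$. By Lemma \ref{lem:cell}(i) and \eqref{eq:contour},
\[
|R(m)-R(m')|\le C\beta^{-1/4}\sum_ze^{-\theta\dist(z,S)/8}(1+e_z)\le C\beta^{-1/4}\bigl(|S|+e(S)\bigr)\le C_\eta\beta^{-1/4}\cE(S).
\]
Also $|S|+\sum_{z\in S^*}m_z^2\le C_\eta\cE(S)$. Hence, for a suitable $C_0$ and for $\beta\ge\beta_0(\eta)$,
\begin{equation}\label{eq:gain}
e^{-\beta F(m)+(1-C_0\eta)\beta\cE(S)}\le(8\beta)^{-|S|}\,e^{-\sum_{z\in S^*}m_z^2}\,e^{-\beta F(m')}.
\end{equation}

The map $(m,\xi)\mapsto m'$ is determined by the set $S^*$, the values $\tau_z$ on $S^*$ and the values $\alpha_z$ off $S^*$. Each component of $\Lambda\setminus S^*$ meets $S$, and $\alpha_z$ is constant on it. So there are at most $4^{|S|}$ such maps. For each of them, $(m,\xi)\mapsto(m|_{S^*},m')$ is injective and preserves Lebesgue measure. Averaging \eqref{eq:gain} over $\xi$ and integrating over $m$, we find
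\[
\int_{\Omega_S}e^{-\beta F(m)+(1-C_0\eta)\beta\cE(S)}\dd m\le4^{|S|}(8\beta)^{-|S|}(\pi\beta)^{|S|/2}\int e^{-\beta F(m')}\dd m' .
\]
The prefactor is at most one.
\end{proof}

From now on we assume $(C_0+1)\eta\le\frac12$.

\begin{proposition}\label{prop:contours}
Let $Y=\sum_{\Gamma\text{ small}}|\Gamma|^d$. For every $\rho>0$ the event $\{Y>\rho L^d\}$ is negligible. Moreover, for small $\ep$ and all $t>0$,
\[
\bbP\bigl(\cE(S_{\rm L})>tL^{d-1}\bigr)\le2\exp\bigl(-(1-(C_0+1)\eta)\,t\beta L^{d-1}\bigr).
\]
\end{proposition}

\begin{proof}
The lattice $\Lambda$ has at most $N^dC^n$ connected subsets with $n$ sites. By Proposition \ref{prop:peierls} and \eqref{eq:contour}, $\bbP(\Omega_S)\le e^{-c_\eta\beta|S|/2}$.

Put $\vartheta=\frac14c_\eta\beta(\log N)^{1-d}$, so that $\vartheta|\Gamma|^d\le c_\eta\beta|\Gamma|/4$ for small $\Gamma$. Expand the product $e^{\vartheta Y}=\prod_\Gamma\bigl(1+(e^{\vartheta|\Gamma|^d}-1)\bigr)$ over families of small contours. The union of each family is removable, by Lemma \ref{lem:top}. With $\Gamma$ now ranging over all connected sets of size at most $\log N$, we get
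\[
\log\bbE e^{\vartheta Y}\le\sum_\Gamma\bigl(e^{\vartheta|\Gamma|^d}-1\bigr)e^{-c_\eta\beta|\Gamma|/2}
\le\vartheta N^d\sum_{n\ge1}n^dC^ne^{-c_\eta\beta n/4}=o(\vartheta L^d).
\]
Thus $\bbP(Y>\rho L^d)\le e^{-\rho\vartheta L^d/2}$. This is negligible, because $L(\log N)^{1-d}\to\infty$.

For the second claim, recall that $S_{\rm L}$ is removable. By Proposition \ref{prop:peierls} and \eqref{eq:contour},
\[
\bbP\bigl(S_{\rm L}=S,\ \cE(S)>tL^{d-1}\bigr)\le e^{-(1-(C_0+1)\eta)t\beta L^{d-1}}\,e^{-\eta c_\eta\beta|S|}.
\]
Sum the last factor over all $S$ whose components each have more than $\log N$ sites. The sum is at most
\[
\exp\Bigl(N^d\sum_{n>\log N}C^ne^{-\eta c_\eta\beta n}\Bigr),
\]
which is at most $2$ for large $\beta$.
\end{proof}

\section{Conclusions}
The MAP objective of the phase-field model has the same limit for every scaling of the noise, but the posterior does not. When $\sigma^2=o(\ep^{d-1})$, the perimeter regularized functional determines the location of the posterior, the exponential decay of the probability of every competing reconstruction, and the exponential order of the evidence $Z_\ep$. When $\ep^{d-1}/\sigma^2$ stays bounded, the samples are not close to binary.

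Two questions are left open. The first is the behaviour of the posterior in weak topologies when $\ep^{d-1}/\sigma^2$ stays bounded. The second is the case of potentials that are not even, for which the cancellation in Lemma \ref{lem:flip} is unavailable.

\begin{thebibliography}{99}\small
\bibitem{ABCP} G. Alberti, G. Bellettini, M. Cassandro and E. Presutti, \emph{Surface tension in Ising systems with Kac potentials}, J. Stat. Phys., 82 (1996).
\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{BBBP} O. Benois, T. Bodineau, P. Butt\`a and E. Presutti, \emph{On the validity of van der Waals theory of surface tension}, Markov Process. Related Fields, 3 (1997).
\bibitem{BBP} O. Benois, T. Bodineau and E. Presutti, \emph{Large deviations in the van der Waals limit}, Stochastic Process. Appl., 75 (1998).
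\bibitem{BBD} L. Bertini, P. Butt\`a and G. Di Ges\`u, \emph{Asymptotics of the $\phi^4_1$ measure in the sharp interface limit}, arXiv:2407.02225.
\bibitem{BIV} T. Bodineau, D. Ioffe and Y. Velenik, \emph{Rigorous probabilistic analysis of equilibrium crystal shapes}, J. Math. Phys., 41 (2000).
\bibitem{BP} A. Braides and M. Picerni, \emph{Higher-order nonlocal gradient theory of phase transitions: the higher-dimensional case}, arXiv:2612.03845.
\bibitem{BDS} G. C. Brusca, D. Donati and M. Solci, \emph{Higher-order singular perturbation models for phase transitions}, preprint, 2024.
\bibitem{BDT} G. C. Brusca, D. Donati and C. Trifone, \emph{Singular perturbations models in phase transitions for anisotropic higher-order materials}, Calc. Var. Partial Differential Equations, 64 (2025), 243.
\bibitem{CGW} A. Chandra, T. S. Gunaratnam and H. Weber, \emph{Phase transitions for $\phi^4_3$}, Comm. Math. Phys., 392 (2022).
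\bibitem{CDFL} M. Chermisi, G. Dal Maso, I. Fonseca and G. Leoni, \emph{Singular perturbation models in phase transitions for second order materials}, Indiana Univ. Math. J., 60 (2011).
\bibitem{CT} J. M. Combes and L. Thomas, \emph{Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}, Comm. Math. Phys., 34 (1973).
\bibitem{DPZ} G. Da Prato and J. Zabczyk, \emph{Ergodicity for Infinite Dimensional Systems}, Cambridge University Press, 1996.
\bibitem{DLSV} M. Dashti, K. J. H. Law, A. M. Stuart and J. Voss, \emph{MAP estimators and their consistency in Bayesian nonparametric inverse problems}, Inverse Problems, 29 (2013).
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{DDEHS} O. R. A. Dunbar, M. M. Dunlop, C. M. Elliott, V. H. Hoang and A. M. Stuart, \emph{Reconciling Bayesian and perimeter regularization for binary inversion}, SIAM J. Sci. Comput., 42 (2020); arXiv:1706.01960.
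\bibitem{Er} M. Erbar, \emph{Low noise limit for the invariant measure of a multi-dimensional stochastic Allen--Cahn equation}, arXiv:1012.2718.
\bibitem{FM} I. Fonseca and C. Mantegazza, \emph{Second order singular perturbation models for phase transitions}, SIAM J. Math. Anal., 31 (2000).
\bibitem{FS} T. Funaki and H. Spohn, \emph{Motion by mean curvature from the Ginzburg--Landau $\nabla\phi$ interface model}, Comm. Math. Phys., 185 (1997).
\bibitem{GJS} J. Glimm, A. Jaffe and T. Spencer, \emph{Phase transitions for $\phi^4_2$ quantum fields}, Comm. Math. Phys., 45 (1975).
\bibitem{GOVW} N. Grunewald, F. Otto, C. Villani and M. G. Westdickenberg, \emph{A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit}, Ann. Inst. Henri Poincar\'e Probab. Stat., 45 (2009).
\bibitem{HPS} D. Hilhorst, L. A. Peletier and R. Sch\"atzle, \emph{$\Gamma$-limit for the extended Fisher--Kolmogorov equation}, Proc. Roy. Soc. Edinburgh Sect. A, 132 (2002).
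\bibitem{LS} M. Lassas and S. Siltanen, \emph{Can one use total variation prior for edge-preserving Bayesian inversion?}, Inverse Problems, 20 (2004).
\bibitem{Le} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society, 2001.
\bibitem{MM} L. Modica and S. Mortola, \emph{Un esempio di $\Gamma^-$-convergenza}, Boll. Un. Mat. Ital. B, 14 (1977).
\bibitem{OWW} F. Otto, H. Weber and M. G. Westdickenberg, \emph{Invariant measure of the stochastic Allen--Cahn equation: the regime of small noise and large system size}, Electron. J. Probab., 19 (2014).
\bibitem{We} H. Weber, \emph{Sharp interface limit for invariant measures of a stochastic Allen--Cahn equation}, Comm. Pure Appl. Math., 63 (2010).
\end{thebibliography}

\appendix
\section{Proofs Of Main Results}\label{sec:proofs}

We begin with the deterministic input. The compactness and lower bound below belong to the known $\Gamma$-convergence theory \cite{FM,HPS,BDS,BDT}. We include the usual slicing argument in order to have them in the periodic form required here.

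\begin{lemma}\label{lem:gamma}
We have $P>0$. If $k=2$, then $P$ is the infimum of $\mathsf e$ over odd functions in $H^2_{\rm loc}(\bbR)$. If $\ep\to0$ along a sequence and $H(v_\ep)\le tL^{d-1}$, then a subsequence of $\hat v_\ep$ converges in $L^2(D)$ to some $v$ with $\cR(v)\le t$.
\end{lemma}

\begin{proof}
Every profile has a zero, and an interval of length $h$ containing it is bad. So $P>0$.

Let $k=2$. Reflect each half of a profile oddly about one of its zeros, and translate that zero to the origin. This gives two odd functions in $H^2_{\rm loc}$ whose energies average to that of the profile. Conversely, let $U$ be odd with finite energy. All distant intervals are good and their energies tend to zero. By Lemma \ref{lem:cell} we can cut $U$ off to its sign on two symmetric distant intervals at arbitrarily small cost. After mollification and a possible change of sign, the result is a profile.

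For compactness, take $m=\Pi v_\ep$. There are $O(L^{d-1})$ bad cells. Let $s_\ep$ equal $s_z$ on good cells and $1$ on bad cells. It jumps only across faces of bad cells, so $\hat s_\ep$ is bounded in $BV(D)$. By Lemma \ref{lem:cell}, $\|v_\ep-s_\ep\|^2\le CH(v_\ep)$. So a subsequence of $\hat v_\ep$ converges in $L^2$ to some $v\in BV_{\rm binary}(D)$.

For the lower bound we may replace $r'$ by $r$, since $r'/r\to1$. Consider first functions on an interval whose one dimensional energies at scale $\ep$ are bounded and which converge in $L^2$ to a binary step function. On each side of each jump, within any fixed small distance, there are of order $1/\ep$ good cells with the sign of the limit. One of them has energy $O(\ep)$. Cutting off to the sign on these two cells shows that the energy between them is at least $P-O(\ep)$. So the lower limit of the energies is at least $P$ times the number of jumps.

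Apply this on lines with unit direction $\xi$ in a small ball $O\subset D$, using $|\partial_\xi^jv_\ep|\le|\nabla^jv_\ep|$. By Fatou's lemma and the slicing theorem for $BV$ \cite[Section 3.11]{AFP}, the part of $L^{1-d}H(v_\ep)$ coming from $O$ has lower limit at least $P\int_{J_v\cap O}|\mathrm n\cdot\xi|\dd\mathcal H^{d-1}$. Here $J_v$ is the jump set and $\mathrm n$ its normal. By the Besicovitch covering theorem, we can cover all but an arbitrarily small part of $J_v$ by finitely many disjoint balls, in each of which $\mathrm n$ is arbitrarily close in mean to a constant. Summing gives $t\ge P\mathcal H^{d-1}(J_v)=\cR(v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ldp}(i)]
By Lemma \ref{lem:bulk}, $b\hat u$ and $\hat u_m$ are exponentially equivalent, so they satisfy the same LDP \cite[Theorem 4.2.13]{DZ}. Since $\beta L^{d-1}\sigma^2\to1$, it suffices to prove the LDP for $\hat u_m$ with speed $\beta L^{d-1}$.

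\emph{Upper bound.} Let $\mathcal F$ be closed and $0<t<\inf_{\mathcal F}\cR$. Take the pair $(\tau,\alpha)$ of Lemma \ref{lem:top} and the cutoff $\chi$ for $S=S_{\rm L}$, and define
\[
v=\chi\tau u_m+(1-\chi)\alpha\in H^k(\bbT).
\]
If $S_{\rm L}$ is empty we take $\chi=0$. This function retains the large contours and discards everything else. On a cell of $S^*$ it equals $\pm u_m$. On a cell of $\partial S^*$ it satisfies $v-\alpha_z=\chi\tau_z(u_m-s_z)$. On every other cell it equals $1$ or $-1$. By Lemma \ref{lem:cell} and \eqref{eq:contour},
\[
H(v)\le(1+C_1\eta)\,\cE(S_{\rm L}),
\]
with $C_1$ independent of $\eta$.

By Lemma \ref{lem:top}, $\sgn v=\sgn u_m$ outside a set of measure at most $|S_{\rm L}|+Y$. Since $(x-\sgn x)^2\le CW(x)$ for real $x$,
\[
\|v-u_m\|^2\le C\bigl(H(v)+F_0(m)+|S_{\rm L}|+Y\bigr).
\]
Consider the event
\begin{equation}\label{eq:event}
\cE(S_{\rm L})\le\frac{tL^{d-1}}{1+C_1\eta},\qquad Y\le\rho L^d,\qquad F_0(m)\le\rho L^d .
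\end{equation}
On it, $H(v)\le tL^{d-1}$ and $\|\hat v-\hat u_m\|^2\le C\rho+C_\eta t\ep$.

By Lemma \ref{lem:gamma}, the distance from $\hat v$ to the compact set $\{\cR\le t\}$ tends to zero, uniformly over all $v$ with $H(v)\le tL^{d-1}$. This compact set has positive distance from $\mathcal F$. So for small $\rho$ and $\ep$, the event \eqref{eq:event} excludes $\hat u_m\in\mathcal F$. Lemma \ref{lem:bulk} and Proposition \ref{prop:contours} give
\[
\limsup_{\ep\to0}\frac{\log\bbP(\hat u_m\in\mathcal F)}{\beta L^{d-1}}\le-\frac{1-(C_0+1)\eta}{1+C_1\eta}\,t .
\]
Let $\eta\to0$, and then $t\uparrow\inf_{\mathcal F}\cR$.

\emph{Lower bound.} The rate $\cR$ vanishes only at the constants $\pm1$. By the upper bound and symmetry, $\hat u_m$ lies in any given small ball around either constant with probability tending to $\frac12$. This proves the lower bound at these two points.

Sets of finite perimeter can be approximated in measure and in perimeter by smooth sets \cite[Theorem 3.42]{AFP}; the proof by mollification applies on the torus. So it suffices to consider a ball around a binary function $u^0$ whose jump set is a nonempty smooth hypersurface, of area $\mathsf a$ say. Let $\mathsf d$ be the signed distance to this hypersurface, positive where $u^0=1$. Fix a profile $U$ and put $\varphi(x)=U(L\,\mathsf d(x/L))$ on $\bbT$. Constants may now depend on $u^0$ and $U$.

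For large $L$ the function $\varphi$ is smooth, and $|\nabla^j\varphi|=|U^{(j)}(L\,\mathsf d(\cdot/L))|+O(1/L)$ for $1\le j\le k$. Moreover $\hat\varphi\to u^0$ in $L^2$. The coarea formula gives $L^{1-d}H(\varphi)\to\mathsf e(U)\mathsf a$.

Let $S$ be the set of cells on which $\varphi$ is neither identically $1$ nor identically $-1$. Then $|S|\le CL^{d-1}$. Let $\alpha_z$ be the value of $\varphi$ on $Q_z$ for $z\notin S$, and $\alpha_z=1$ for $z\in S$. The affine map
\[
Tm=\Pi\varphi+\alpha(m-1)
\]
preserves Lebesgue measure on $\bbR^\Lambda$, and $Tm=\alpha m$ off $S$.

For $\eta\in(0,1)$ set
\[
g_z=e_z+\int_{Q_z}(u_m-1)^2,\qquad G=\Bigl\{m:\sum_zg_z\le\eta N^d\Bigr\}.
\]
By Lemma \ref{lem:bulk} and the case of constants, $\bbP(G)\ge\frac13$ for small $\ep$. The event $G$ is invariant under lattice translations, so
\begin{equation}\label{eq:trans}
\bbE[g_z\mid G]\le\eta\qquad\text{for every }z .
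\end{equation}

Off $S$ we have $e_z(\varphi u_m,Tm)=e_z$. On a cell of $S$ we have
\begin{align*}
\nabla^j(\varphi u_m)&=\nabla^j\varphi+\nabla^j\bigl(\varphi(u_m-1)\bigr),\\
1-\varphi^2u_m^2&=(1-\varphi^2)+\varphi^2(1-u_m^2),\\
\Pi(\varphi u_m)-Tm&=\Pi\bigl(\varphi(u_m-1)\bigr)-(m-1).
\end{align*}
Each term on the right that depends on $m$ has squared $L^2(Q_z)$ norm at most $Cg_z$. With $g(S)=\sum_{z\in S}g_z$, Minkowski's inequality yields
\begin{equation}\label{eq:insert}
F_0(Tm)\le E(\varphi u_m,Tm)\le F_0(m)+\Bigl(\sqrt{H(\varphi)}+C\sqrt{g(S)}\Bigr)^2 .
\end{equation}
Lemma \ref{lem:flip} applies to $m$ and $Tm$, and $m_z^2+(Tm)_z^2\le C(1+g_z)$. Combining this with \eqref{eq:trans} and \eqref{eq:insert},
\[
\bbE[F(Tm)-F(m)\mid G]\le H(\varphi)+C\bigl(\sqrt\eta+\beta^{-1/4}\bigr)L^{d-1}.
\]
A change of variables and Jensen's inequality now give
\[
\bbP(TG)=\bbP(G)\,\bbE\bigl[e^{-\beta(F(Tm)-F(m))}\mid G\bigr]
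\ge\tfrac13\exp\Bigl(-\beta L^{d-1}\bigl(\mathsf e(U)\mathsf a+C\sqrt\eta+o(1)\bigr)\Bigr).
\]

For $m\in G$ and small $\ep$, the right side of \eqref{eq:insert} is at most $C\eta L^d$. By \eqref{eq:convex}, $\|u_{Tm}-\varphi u_m\|^2\le C\eta L^d$. Also $\|\varphi u_m-\varphi\|^2\le C\eta L^d$. Hence $\|\hat u_{m'}-u^0\|\le C\sqrt\eta+o(1)$ for all $m'\in TG$. Let $\ep\to0$, then $\eta\to0$, and finally optimize over $U$. For every $\rho>0$ we obtain
\[
\liminf_{\ep\to0}\frac{\log\bbP(\|\hat u_m-u^0\|<\rho)}{\beta L^{d-1}}\ge-P\mathsf a=-\cR(u^0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ldp}(ii)]
We have $\sqrt{\Phi_\ep}\to\sqrt\Phi$ uniformly. So for each $n$, $\min(\Phi_\ep,n)$ converges uniformly to the bounded continuous function $\min(\Phi,n)$. For closed $\mathcal F$, part (i) and Varadhan's lemma \cite[Section 4.3]{DZ} give
\[
\limsup_{\ep\to0}\sigma^2\log\int_{\mathcal F}e^{-\Phi_\ep/\sigma^2}\dd\nu_\ep\le-\inf_{\mathcal F}\bigl(\cR+\min(\Phi,n)\bigr)\le-\min\bigl(n,\inf_{\mathcal F}I\bigr).
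\]
Now let $n\to\infty$. For open $\mathcal O$, restrict the integral to small balls around points of $\mathcal O$. Part (i) and the continuity of $\Phi$ give the lower bound $-\inf_{\mathcal O}I$. Taking both sets to be $L^2(D)$ shows that $\sigma^2\log Z_\ep\to-\min I$, and the LDP follows.
\end{proof}

The remaining proofs rest on a comparison with a Gaussian measure that holds for all $\beta>0$. Choose
\[
\lambda=\min\{1,\beta^{1/(4k-d)}\},\qquad\mathsf n=\beta\lambda^{-4k}L^d .
\]
Let $\mu^y$ be the measure for which $b\hat u$ has law $\nu^y_\ep$.

\begin{lemma}\label{lem:gauss}
We have $\dfrac{\mathrm d\mu^y}{\mathrm d\gamma_\lambda}(u)\le\exp\bigl(C\mathsf n-\mathsf n\lambda^{2k}\|\hat u\|^2\bigr)$.
\end{lemma}

\begin{proof}
By \eqref{eq:mu}, $\mu^y\propto e^{-\Theta}\gamma_\lambda$, where
\[
\Theta(u)=\beta\int_\bbT\bigl(W(u)-\tfrac12\lambda^{-2k}u^2\bigr)+\sigma^{-2}\Phi_\ep(b\hat u).
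\]
Since $W(t)-\frac32\lambda^{-2k}t^2\ge-C\lambda^{-4k}$, we have $\Theta\ge\mathsf n\lambda^{2k}\|\hat u\|^2-C\mathsf n$.

By \eqref{eq:var} and $\beta\ge\lambda^{4k-d}$, the variance of $u(x)$ under $\gamma_\lambda$ is at most $C\lambda^{-2k}$. Moreover $\Phi_\ep(b\hat u)\le C(1+\|\hat u\|^4)$ and $\sigma^{-2}\le2\beta L^{d-1}$. Hence $\int\Theta\dd\gamma_\lambda\le C\mathsf n$. Jensen's inequality gives $\int e^{-\Theta}\dd\gamma_\lambda\ge e^{-C\mathsf n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Constants may now depend on $B$. We have $\lambda^{4k-d}\le\beta\le B\lambda^{4k-d}$. So $\lambda^{-k}$ is comparable with $\varrho_\ep$, and $\mathsf n$ is comparable with $n=\lceil L/\lambda\rceil^d$. Both $n$ and $\mathsf n$ are at least $\ep^{-d}$. The second estimate of the theorem is then immediate from Lemma \ref{lem:gauss}.

For the first, divide $\bbT$ into $n$ equal cubes, whose side lies in $[\lambda/2,\lambda]$. Let $\phi_i$ be a rescaled copy of a fixed smooth bump, supported inside the $i$th cube and equal to one on the concentric cube $Q_i'$ of half the side. The $\phi_i$ are orthogonal in the Cameron--Martin space of $\gamma_\lambda$. Their squared norms there are at most $C\beta\lambda^{d-2k}\le C\lambda^{2k}$. So under $\gamma_\lambda$ we can write $u=w+\sum_it_i\phi_i$, where $w,t_1,\dots,t_n$ are independent and each $t_i$ is Gaussian with density at most $C\lambda^k$.

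Let $\tilde g(x)=|g(x/L)|/b$. Let $X_i$ be the average of $\bigl||u|-\tilde g\bigr|$ over $Q_i'$, and $X$ its average over $\bbT$. Then $\sum_iX_i\le2^dnX$ and $\bigl\||b\hat u|-|g|\bigr\|_{L^1(D)}=bX$.

Given $w$, the $X_i$ are independent. For $\rho>0$, Jensen's inequality on $Q_i'$ bounds the conditional mean of $e^{-\lambda^kX_i/\rho}$ by
\[
\frac{C\lambda^k}{|Q_i'|}\int_{Q_i'}\int_\bbR\exp\Bigl(-\frac{\lambda^k}\rho\bigl||w(x)+t|-\tilde g(x)\bigr|\Bigr)\dd t\dd x\le C\rho .
\]
By Markov's inequality, $\gamma_\lambda(X\le\rho\lambda^{-k})\le e^{2^dn}(C\rho)^n$. Lemma \ref{lem:gauss} then gives $\mu^y(X\le\rho\lambda^{-k})\le(C\rho)^n$, with a larger $C$ that does not depend on $g$ or $\rho$. Choose $\rho=1/(eC)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Assume (a). The good rate function $I-\min I$ has a positive infimum on $\{\dist_{L^2}(u,\mathcal M)\ge\rho\}$ for each $\rho>0$. By Theorem \ref{thm:ldp}, $\dist_{L^2}(u,\mathcal M)\to0$ in probability. Lemma \ref{lem:gauss}, in which now $\lambda=1$, shows that every moment of $\|u\|$ is bounded uniformly in $\ep$. This proves (b), and (b) with $p=1$ gives the convergence of the mean.

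Clearly (b) implies (c). If (a) fails, then $\beta_\ep$ is bounded along a sequence, and along it $\varrho_\ep$ is bounded below by a positive constant. The distance in (c) equals $\bigl\||u|-1\bigr\|_{L^1}$, so Theorem \ref{thm:sharp} with $g=1$ shows that (c) fails.

Finally, for $\sigma=\ep^c$ we have $\beta_\ep=\ep^{d-1-2c}$, which diverges exactly when $c>(d-1)/2$.
\end{proof}

\end{document}
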